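# How Many Moments Does a Half-Trek Estimator Have?

Claude

*Autonomous unpublished manuscript*

## Abstract

The half-trek criterion (HTC) estimates the coefficients of a linear structural equation model by a sequence of exactly identified instrumental variable regressions. The estimator is asymptotically normal. In finite samples, one such regression has Cauchy-like tails, with moments of every order below one. We ask which moments survive the recursion. The critical order, or tail index, is the same for all parameter values and for a broad class of error distributions. Its possible values at large sample sizes are exactly infinity and the rational numbers in $(0,1]$. On $p$ nodes the smallest value is $2^{-\Theta(p)}$, and two parents per node suffice to reach this order. Deciding whether the tail index is below one is NP-hard. Our examples are acyclic and just-identified, so their tails are shared by every choice of witnesses and by the Gaussian maximum likelihood estimator.

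## 1 Introduction

A directed mixed graph $G=(V,D,B)$ on $p$ nodes specifies the equations

$$X_v=\sum_{q\in\mathrm{pa}(v)}\beta_{qv}X_q+\varepsilon_v,\qquad v\in V,$$

in which two errors can be correlated only if a bidirected edge joins their nodes. The half-trek criterion of Foygel, Draisma and Drton (2012) gives a rational formula for $\beta$ in terms of the covariance matrix. Mareis, Sturma and Drton (2026) proved that the plug-in estimator $\hat\beta_n$ is asymptotically normal, and compared its asymptotic variance with variances across simulated data sets. That comparison suggests a prior question: for which $s$ is $\mathrm E\|\hat\beta_n\|^s$ finite?

**Residuals as instruments.** The HTC estimator visits the nodes in turn. At $v$ it uses one instrument per parent, which is either an observed variable or a fitted residual from an earlier stage. The use of residuals under covariance restrictions has a long history in econometrics (Hausman, Newey and Taylor, 1987). Rescaling an instrument has no effect, so a huge estimate at one stage need not cause a huge estimate at the next. One might therefore expect the recursion to have the tails of a single regression. We show that this expectation fails.

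**Moments of instrumental variable estimators.** Under Gaussian errors, two-stage least squares has the moments whose order is below one plus the degree of overidentification (Mariano, 1972; Kinal, 1980). With an unrestricted error covariance, full information maximum likelihood has no mean, and its law is of Cauchy type when the instruments are irrelevant (Phillips, 1986). Davidson and MacKinnon (2007) show that the jackknife estimator has no mean either. These results locate the failure of moments at order one or above. With covariance restrictions, we find that it can occur at any rational order in $(0,1)$.

**Stability and singularities.** Sankararaman, Louis and Goyal (2019, 2020) study condition numbers of half-trek recovery, and Ding and Zhang (2026, Proposition D.2) bound error propagation in a related recursion. Those results concern perturbations near the true covariance matrix. Moments depend on the poles of the estimator throughout the positive definite cone. Our use of resolution of singularities follows Watanabe (2009) and Lin, Uhler, Sturmfels and Bühlmann (2014), who applied it to marginal likelihoods and partial correlations, respectively. We know of no earlier work on the tail index of HTC estimators.

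**Contributions.** There are three main results.

1. **A gap.** On every mixed graph, cyclic or not, either $\hat\beta_n$ has no mean at any sample size, or each of its moments is finite for large $n$. A bow or a directed cycle forces the first case (Theorem 5).
2. **Exponentially small tail indices.** The tail index is at least $2^{-p}/p$ (Proposition 6). For a graph with $27k+6$ nodes and at most two parents per node, it equals $1/F_{k+1}$, where $F_j$ are the Fibonacci numbers (Theorem 13).
3. **Range and complexity.** Every rational number in $(0,1]$ is a tail index, and deciding whether the index is below one is NP-hard (Theorem 14 and Corollary 15).

**Organisation.** Section 2 defines the estimator and its tail index. Section 3 gives the bounds that hold on all graphs, and Section 4 gives the constructions. Appendix A states the standing assumptions, and Appendix B contains the proofs.

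## 2 HTC Estimation and the Tail Index

### 2.1 Half-Treks and Witness Systems

The parameters of $G$ are a matrix $\beta$ supported on $D$ with $I-\beta$ invertible, and a positive definite matrix $\Omega=\mathrm{Cov}(\varepsilon)$ whose off-diagonal part is supported on $B$. The vector $X$ has mean zero and covariance matrix

$$\Sigma(\beta,\Omega)=(I-\beta)^{-\top}\Omega(I-\beta)^{-1}.$$

We write PD for the cone of positive definite $p\times p$ matrices and $e_v$ for the unit vectors. A *root* is a node without parents. A *bow* is a pair of nodes joined by both a directed and a bidirected edge.

A *half-trek* from $y$ to $w$ has the form $y\to\cdots\to w$ or $y\leftrightarrow u\to\cdots\to w$. Its directed part may consist of a single node. A system of half-treks has *no sided intersection* if their sources are distinct and their directed parts are vertex-disjoint.

**Definition 1 (Witness system).** A *witness set* for $v$ is a set $Y_v$ of $|\mathrm{pa}(v)|$ nodes with two properties. It contains neither $v$ nor a node $y\leftrightarrow v$, and it is joined to $\mathrm{pa}(v)$ by a system of half-treks with no sided intersection. A witness $y\in Y_v$ is *internal* if there is a half-trek from $v$ to $y$, and *external* otherwise. A *witness system* consists of a witness set for every node and a total order $\prec$ in which each node comes after its internal witnesses.

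### 2.2 The Estimator

Fix a witness system and $S\in\mathrm{PD}$. Following the order $\prec$, determine vectors $\lambda_v=e_v-\sum_{q\in\mathrm{pa}(v)}f_{qv}(S)e_q$ from

$$(z^v_y)^\top S\lambda_v=0\quad(y\in Y_v),\qquad z_y^v=\begin{cases}\lambda_y,&y\text{ internal},\\ e_y,&y\text{ external}.\end{cases}\tag{1}$$

This is a linear system $A_v(S)f_v(S)=b_v(S)$, with $A_v(S)_{yq}=(z_y^v)^\top Se_q$ and $b_v(S)_y=(z^v_y)^\top Se_v$.

Foygel et al. (2012, Theorem 1 and Lemma 2) show that, for $(\beta,\Omega)$ outside a proper algebraic subset, every $A_v(\Sigma)$ is invertible and $f(\Sigma)=\beta$. Thus $f$ is a rational map, defined almost everywhere on PD, and $f(cS)=f(S)$ for $c>0$. The *HTC estimator* is $\hat\beta_n=f(S_n)$, where $S_n=n^{-1}\sum_iX^{(i)}X^{(i)\top}$.

### 2.3 The Tail Index

Let $\mathrm P_I$ denote sampling from $\mathcal N(0,I)$.

**Lemma 2 (Comparison).** For every sampling distribution $\mathrm P$ and sample size $n$ allowed by Appendix A, there are constants $0<c<C<\infty$ such that, for all Borel sets $E$,

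$$c\,\mathrm P_I(\hat\beta_n\in E)\le \mathrm P(\hat\beta_n\in E)\le C\,\mathrm P_I(\hat\beta_n\in E).$$

Strong instruments therefore change only the constants in the tails. In particular, the following quantities depend neither on the true parameter nor on the error distribution.

**Definition 3 (Tail index).** Let $\alpha_n=\sup\{s\ge0:\mathrm E\|\hat\beta_n\|^s<\infty\}$. The *tail index* of the witness system is $\alpha=\sup_n\alpha_n$.

**Proposition 4 (Stabilisation).** The sequence $\alpha_n$ is nondecreasing. If $\alpha<\infty$, then $\alpha$ is rational, $\alpha_n=\alpha$ for all large $n$, and $\mathrm E\|\hat\beta_n\|^\alpha=\infty$ for every $n$. If every $A_v(S)$ is invertible throughout PD, then $\alpha=\infty$.

## 3 Bounds on Arbitrary Graphs

A rational function of $S_n$ can have a finite tail index above one, as overidentified two-stage least squares does. An HTC estimator cannot.

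**Theorem 5 (Gap).** For every witness system on a directed mixed graph, exactly one of the following holds.

1. Every $A_v(S)$ is invertible throughout PD. In this case $Y_v=\mathrm{pa}(v)$ for all $v$, and $\alpha=\infty$.
2. $\mathrm E\|\hat\beta_n\|=\infty$ for every $n$, so that $\alpha\le1$.

The second case holds whenever $G$ has a bow or a directed cycle.

The simulation graph of Mareis et al. (2026, Figure 1) has a bow, so its estimator has no mean. This is compatible with their limit theorem, which concerns convergence in distribution.

**Proposition 6 (Degree bound).** Define $d_v=|Y_v|+\sum_y d_y$, where the sum runs over the internal witnesses of $v$. Then $\alpha\ge1/\max_vd_v$. In particular $\alpha\ge2^{-p}/p$, and $\alpha\ge1/p$ if no node has more than one parent.

## 4 Graphs with Tails Heavier than Cauchy

### 4.1 Saturated Graphs

We choose the estimating equations first and derive the bidirected edges from them.

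**Definition 7 (Residual system).** A *residual system* consists of an acyclic graph $(V,D)$, a total order $\prec$, and for each $v$ a set $Y_v$ of $|\mathrm{pa}(v)|$ nodes preceding $v$. We require that, for some $S\in\mathrm{PD}$, the equations

$$\lambda_y^\top S\lambda_v=0\qquad(y\in Y_v)\tag{2}$$

have a unique solution at each successive node. The associated *saturated graph* has a bidirected edge on every pair that is not of the form $\{y,v\}$ with $y\in Y_v$.

**Lemma 8 (Saturation).** A residual system is a witness system for its saturated graph $G$. Almost surely, the solution of (2) at $S_n$ is the unique Gaussian maximum likelihood estimator of $\beta$. It also equals $g(S_n)$ almost surely, for any map $g$ with $g(\Sigma(\beta,\Omega))=\beta$ at almost every parameter.

All HTC estimators on a saturated graph therefore coincide, and we write $\alpha(G)$ for their tail index.

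**Example 9.** Consider the following system, with root $1$ and order $1\prec3\prec4\prec5\prec2\prec6\prec7$.

| $v$ | 3 | 4 | 5 | 2 | 6 | 7 |
|---|---|---|---|---|---|---|
| $\mathrm{pa}(v)$ | 2 | 2 | 2 | 1 | 1, 2 | 1 |
| $Y_v$ | 1 | 3 | 4 | 5 | 2, 3 | 6 |

Let $t=S_{12}\to0$ with the other entries fixed and generic, and write $S_{ij\cdot K}$ for partial covariances. First, $f_{23}=S_{13}/t$, so $f_{24}\to S_{24}/S_{22}$. The identity $\lambda_4^\top Se_3=f_{23}\lambda_4^\top Se_2$ gives $f_{25}\sim a/t$ with $a=S_{13}S_{45\cdot2}/S_{34\cdot2}$. Hence

$$f_{12}=\frac{S_{25}-f_{25}S_{22}}{S_{15}-f_{25}t}\sim\frac{aS_{22}}{(a-S_{15})\,t}.$$

The lines spanned by $\lambda_2$ and $\lambda_3$ tend to those spanned by $e_1$ and $e_2$, so node $6$ performs ordinary least squares in the limit. Its two equations give $\lambda_6^\top Se_3=f_{12}f_{23}\lambda_6^\top Se_1$. Therefore

$$f_{17}=\frac{\lambda_6^\top Se_7}{\lambda_6^\top Se_1}\sim f_{12}f_{23}\,\frac{S_{67\cdot12}}{S_{36\cdot12}},$$

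which has order $t^{-2}$. By Fubini's theorem, $\mathrm E|\hat\beta_{17}|^{1/2}=\infty$ at every sample size.

### 4.2 Cauchy Circuits

Exact tail indices require control of all poles at once. We obtain it by reducing the estimator to a recursion driven by independent Cauchy vectors. A *standard Cauchy vector* has the form $(N_1,\dots,N_k)/N_0$ with independent standard normal $N_i$.

**Definition 10 (Cauchy circuit).** A *Cauchy circuit* has nodes $1,\dots,m$, sets $\mathrm{pa}(v),U_v\subseteq\{1,\dots,v-1\}$, and at least one edge. It generates coefficients $\theta_v=(\theta_{qv})_{q\in\mathrm{pa}(v)}$ and vectors $\lambda_v=e_v-\sum_q\theta_{qv}e_q$ successively. Put

$$\Gamma_v=\{\gamma\in\mathbb R^m:\gamma^\top\lambda_u=0\text{ for all }u\in U_v\},$$

and let $K_v$ be the $\mathrm{pa}(v)\times\mathrm{pa}(v)$ block of the orthogonal projection onto $\Gamma_v$. We require $K_v$ to be invertible almost surely. Then $\theta_v$ is $K_v^{-1/2}$ times a standard Cauchy vector independent of the past.

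The least squared norm of a vector $\gamma\in\Gamma_v$ with $\gamma_{\mathrm{pa}(v)}=a$ is $a^\top K_v^{-1}a$. Consequently $\theta_{qv}=\sigma_{qv}C$, where $C$ is standard Cauchy and independent of the earlier nodes, and

$$\sigma_{qv}^2=\min\{\|\gamma\|^2:\gamma\in\Gamma_v,\ \gamma_q=1,\ \gamma_{q'}=0\text{ for }q'\in\mathrm{pa}(v)\setminus\{q\}\}.\tag{3}$$

The matrix $K_v$ is invertible exactly when (3) is feasible for every parent $q$.

To *realise* a circuit, add one node $w$ for each of its edges $q\to v$, and call $w$ a *probe* of $v$. Give $w$ a private set of $|U_v|$ new roots as parents, and put $Y_w=U_v$. Let $Y_v$ be the set of probes of $v$. In the order, place the new roots and then the probes immediately before $v$.

Under $\mathrm P_I$, the residual of a probe points in a uniformly random direction orthogonal to the residuals of $U_v$. This device is adapted from the random orthogonal representations of Lovász, Saks and Schrijver (1989). That irrelevant instruments produce a Cauchy law in a single regression is classical (Phillips, 1989).

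**Lemma 11 (Realisation).** The realisation of a Cauchy circuit is a residual system, and its saturated graph satisfies

$$\alpha(G)=\sup\{s:\mathrm E\|\theta\|^s<\infty\}\le1.$$

Under $\mathrm P_I$, the estimates on the circuit's edges converge to $\theta$ in total variation as $n\to\infty$.

A *register* at a root $r$ is a circuit node $h$ whose only parent is $r$. Its *size* is $\rho(h)=(1+\theta_{rh}^2)^{1/2}\ge1$. The central step is that sizes can be multiplied.

**Lemma 12 (Multiplication).** Let $h,h'$ be registers at distinct roots $r,r'$, with sizes $\rho,\rho'$. Let $\mathcal F$ be generated by the coefficients of the circuit. Append five nodes as follows.

| $v$ | $c_1$ | $c_2$ | $c_3$ | $c_4$ | $c_5$ |
|---|---|---|---|---|---|
| $\mathrm{pa}(v)$ | $r,r'$ | $c_1,r$ | $c_1$ | $r,r'$ | $r$ |
| $U_v$ | $h$ | $c_1,h'$ | $r,c_2$ | $c_1,c_3$ | $r',c_4$ |

The result is a Cauchy circuit with these properties.

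1. $\rho(c_5)\ge\rho\rho'|C_1\cdots C_5|$, where the $C_i$ are standard Cauchy variables, independent of each other and of $\mathcal F$.
2. For $0<s<1$, the ratio $\mathrm E[\rho(c_5)^s\mid\mathcal F]/(\rho\rho')^s$ lies between two positive constants depending only on $s$. The upper bound also holds with the absolute value of any new coefficient in place of $\rho(c_5)$.

We call the register $c_5$ at $r$ the *product* of $h$ and $h'$. The construction rests on a rank constraint. The total effects of $r,r'$ on $c_1,c_3$ form a $2\times2$ matrix of rank one. The circuit gives three of its entries the magnitudes $\rho$, $1$ and $\rho'$, which forces the fourth to have magnitude $\rho\rho'$. The last two nodes transfer that magnitude to a single edge.

### 4.3 The Smallest Tail Index

Start with registers $h_1$ at $r$ and $h_2$ at $r'$, both with $U=\emptyset$. For $j=1,\dots,k$, let $h_{j+2}$ be the product of $h_j$ and $h_{j+1}$. Let $G_k$ be the saturated graph of the realisation. Write $F_0=0$, $F_1=1$ and $F_{j+1}=F_j+F_{j-1}$.

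**Theorem 13 (Exponentially small tail index).** For $k\ge2$, the graph $G_k$ is acyclic, has $27k+6$ nodes, and has at most two parents per node.

1. $\alpha(G_k)=1/F_{k+1}$.
2. The estimate $\hat\beta^*_n$ on the edge into $h_{k+2}$ satisfies
$$\lim_{k\to\infty}\lim_{n\to\infty}\mathrm P_I\big(|\hat\beta_n^*|\ge\exp(1.4^k)\big)=1.$$

Isolated nodes do not change the estimator. Part 1 and Proposition 6 therefore show that the smallest tail index on $p$ nodes is $2^{-\Theta(p)}$, and that two parents is the least in-degree allowing exponential decay.

When the instruments are strong and $n$ is large, the extreme estimates behind part 1 are rare. Part 2 concerns the opposite case, in which the instruments are irrelevant. There a *typical* estimate is doubly exponential in the number of nodes, although the data are independent standard normal variables.

### 4.4 Range and Complexity

**Theorem 14 (Vertex covers).** Let $H$ be a finite simple undirected graph without isolated vertices, possibly empty. Let $\tau$ be the size of its smallest vertex cover, and let $k\ge1$. In time polynomial in $k$ and the size of $H$, one can construct an acyclic saturated graph $G$ with

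$$\alpha(G)=\min\Big\{1,\frac{\tau+1}{k}\Big\}.$$

**Corollary 15 (Range and complexity).** The set of tail indices of HTC estimators is $(\mathbb Q\cap(0,1])\cup\{\infty\}$. Deciding whether $\alpha<1$ is NP-hard, even for acyclic saturated graphs.

## 5 Conclusion

Recursive use of residual instruments can produce every rational tail index in $(0,1]$, including values exponentially small in the number of nodes. On saturated graphs, neither a change of witnesses nor Gaussian maximum likelihood avoids these tails. The half-trek criterion can be checked in polynomial time, but no such criterion recognises tails heavier than Cauchy unless P = NP. For simulation studies on graphs with bows or cycles, quantiles and coverage are safer summaries than means and variances.

Two questions remain. For graphs with at most one parent per node, we know only that $\alpha\ge1/p$, and we have no example with $\alpha<1$. For general graphs, the best constant in the exponent of $2^{-\Theta(p)}$ is undetermined.

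## Appendix A. Assumptions

1. *(Sampling.)* The data are $n\ge p$ independent copies of $X$.
2. *(Error density.)* The vector $\varepsilon$ has a Lebesgue density $\psi$ that is bounded away from zero near the origin, and $\sup_x(1+\|x\|)^M\psi(x)<\infty$ for every $M$.

The second condition holds for all nondegenerate Gaussian errors. It also holds for invertible linear images of independent centred Gamma variables of shape two, as used by Mareis et al. (2026).

## Appendix B. Proofs

We write $a\asymp b$ if each side is at most a nonrandom positive multiple of the other. A standard Cauchy variable has a finite moment of order $s>0$ exactly when $s<1$.

### Lemma 2 (Comparison)

*Proof.* The density $\Psi$ of the data matrix on $\mathbb R^{np}$ inherits both properties in Assumption 2. The direction of the data matrix has density

$$\omega\mapsto\int_0^\infty\Psi(t\omega)\,t^{np-1}\,dt$$

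on the unit sphere, which therefore lies between two positive constants. Under $\mathrm P_I$ it is constant. Since $f(cS)=f(S)$, the estimator depends only on this direction. ∎

### Proposition 4 (Stabilisation)

*Proof.* Assume $D\neq\emptyset$, and let $\Delta=\{S\in\mathrm{PD}:\operatorname{tr}S=1\}$. By Lemma 2 and the form of the Wishart density, the moment of order $s$ is finite exactly when

$$\int_\Delta\|f(S)\|^s(\det S)^{(n-p-1)/2}\,dS<\infty.$$

Write $\|f\|^2=Q_1/Q_2$ with nonzero polynomials on the affine space of trace-one matrices.

We use Hironaka's theorem in the following form (Atiyah, 1970; Watanabe, 2009, Chapter 2). Given finitely many nonzero real polynomials, each point has a neighbourhood that is the target of a proper analytic map $\pi$ from a manifold, with two properties. The map is an isomorphism away from the zeros of the polynomials. In suitable local coordinates, the Jacobian determinant and each pulled-back polynomial are monomials times nowhere vanishing analytic functions.

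Apply this to $Q_1$, $Q_2$ and the leading principal minors. By compactness, the images of finitely many coordinate cubes cover $\Delta$ up to a null set. In each cube, $\pi^{-1}(\Delta)$ is a union of orthants up to a null set, by Sylvester's criterion. Discard the cubes in which this union is empty. In each remaining cube the transformed integrand is comparable to

$$\prod_j|t_j|^{k_j+l_j(n-p-1)/2-sm_j},\qquad k_j,l_j\in\mathbb Z_{\ge0},\quad m_j\in\tfrac12\mathbb Z.$$

The integral is finite at $s=0$. For $s\ge0$ it is thus finite exactly when

$$s<\alpha_n=\min_{j:\,m_j>0}\frac{k_j+1+l_j(n-p-1)/2}{m_j},$$

where the minimum also runs over the cubes, and an empty minimum is infinite. If some term has $l_j=0$, this nondecreasing sequence is eventually a rational constant. Otherwise it tends to infinity.

Finally, suppose that all $A_v$ are invertible on PD and that $l_j=0$. Let $t_j\to0$ within one of the orthants, keeping the other coordinates fixed. The image converges to a positive definite matrix, near which $f$ is bounded. Hence $m_j\le0$, and $\alpha=\infty$ follows. ∎

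### Theorem 5 (Gap)

*Proof.* At $S=I$, as long as the systems (1) are invertible, induction gives $\lambda_u=e_u$ and $A_u=I_{Y_u,\mathrm{pa}(u)}$. This matrix is invertible only if $Y_u=\mathrm{pa}(u)$. With Proposition 4, this proves the assertions in case 1. A bow is incompatible with $Y_u=\mathrm{pa}(u)$ for all $u$. So is a directed cycle, since its $\prec$-first node would have its parent on the cycle as an internal witness.

Now suppose that case 1 fails. Let $v$ be the first node for which $A_v$ is singular somewhere on PD, and put $W=\{u:u\prec v\}$. Then $A_v$, $b_v$ and the $\lambda_u$ with $u\in W$ are analytic on PD, and $Y_u=\mathrm{pa}(u)$ for $u\in W$. No node of $W$ lies on a directed cycle, since the first such node would again have its parent on the cycle as an internal witness.

The edges pointing into $W$ thus form an acyclic graph $D'$. Fix a topological order $<$ of $D'$. We use two facts.

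- **(a)** Choosing for each node $u$ either $e_u$ or, if $u\in W$, the vector $\lambda_u$ gives a basis of $\mathbb R^p$. Indeed, the resulting matrix is unitriangular.
- **(b)** For $u\in W$, the vector $\lambda_u$ depends only on entries $S_{ij}$ with $i<u$ and $j\le u$. This follows from (1) by induction, because $Y_u=\mathrm{pa}(u)$.

**Step 1: $\det A_v$ takes both signs.** Suppose first that some $q\in\mathrm{pa}(v)$ is not in $Y_v$. Let $J$ be the diagonal matrix that changes the sign of coordinate $q$. Induction gives $\lambda_u(JSJ)=J_{uu}J\lambda_u(S)$ for $u\in W$. Thus $A_v(JSJ)_{yq'}=J_{yy}J_{q'q'}A_v(S)_{yq'}$, and $\det A_v(JSJ)=-\det A_v(S)$. The determinant is not identically zero, so it takes both signs.

Otherwise $Y_v=\mathrm{pa}(v)=\{q_1<\dots<q_k\}$. Let $\delta_j$ be the leading principal minor of $A_v$ of order $j$, with $\delta_0=1$. By (b), $S_{q_jq_j}$ enters the leading $j\times j$ block only through its last diagonal entry, where it has coefficient one. Hence

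$$\delta_j(S+te_{q_j}e_{q_j}^\top)=\delta_j(S)+t\,\delta_{j-1}(S).$$

Suppose $\delta_j\ge0$ on PD and $\delta_j(S_0)=0$. Letting $t\to\infty$ shows that $\delta_{j-1}\ge0$ on PD. Taking small $t$ of either sign shows that $\delta_{j-1}(S_0)=0$. Repeating this contradicts $\delta_0=1$. Since $\delta_k$ has a zero, it must be negative somewhere, while $\delta_k(I)=1$.

**Step 2: $b_v$ can be moved while $A_v$ stays fixed.** Using (a), define $\xi=\xi(S)$ by $\xi_v=1$, by $\xi^\top\lambda_u=0$ for $u\in W$, and by $\xi_u=0$ for all other $u$. If $\xi_u\ne0$, then $D'$ has a directed path from $v$ to $u$. So $\xi$ vanishes on $\mathrm{pa}(v)$, because no node of $W$ lies on a cycle. It also vanishes on the external witnesses of $v$. Hence $\xi^\top z^v_y=0$ for every $y\in Y_v$.

Let $T$ be the set of $u\in W$ that have an external witness $y$ with $\xi_y\neq0$. Then $T\cap Y_v=\emptyset$. Indeed, a half-trek from $u$ to a parent of $v$ would extend through $v$ to $y$, making $y$ internal for $u$.

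Given $c\in\mathbb R^{Y_v}$, use (a) to define $\eta=\eta(S)$ by $\eta^\top z_y^v=c_y$ for $y\in Y_v$, by $\eta^\top\lambda_u=0$ for $u\in T$, and by $\eta_u=0$ for all other $u$. Put

$$\Phi_c(S)=S+\xi\eta^\top+\eta\xi^\top.$$

For $u\in W$ and $y\in Y_u$, the left side of (1) changes by $(\xi^\top z^u_y)(\eta^\top\lambda_u)$. The first factor is zero unless $u\in T$, in which case the second is zero. So whenever $\Phi_c(S)\in\mathrm{PD}$, all $\lambda_u$ with $u\in W$ are unchanged. The entry $(z_y^v)^\top Se_q$ then changes by $c_y\xi_q$, which gives

$$A_v(\Phi_c(S))=A_v(S),\qquad b_v(\Phi_c(S))=b_v(S)+c.$$

The map $\Phi_c$ is continuous in $S$, and $\Phi_c(S)\to S$ as $c\to0$.

**Step 3: the mean diverges.** Let $Z$ be the set of points of PD near which $\det A_v$ takes both signs. It is nonempty by Step 1, since PD is connected and the zeros of $\det A_v$ have empty interior. Choose $S_0\in Z$ at which $A_v$ has the largest rank $\nu$ among points of $Z$.

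For small $c$, Step 2 shows that $\Phi_c(S_0)$ also lies in $Z$ and has the same singular matrix $A_v$. We may therefore assume that $b_v(S_0)$ is outside the range of $A_v(S_0)$. On a ball $O\subset\mathrm{PD}$ around $S_0$, the matrix $[A_v,b_v]$ has rank at least $\nu+1$. Hence $b_v$ is outside the range of $A_v$ throughout $Z\cap O$.

Take a segment in $O$ whose endpoints give $\det A_v$ opposite signs. Each sufficiently small translate $t\mapsto S(t)$ of it contains a point $S(t_*)\in Z$. Choose $\ell$ with $\ell^\top A_v=0$ and $\ell^\top b_v\neq0$ at that point. Near $t_*$,

$$|\ell^\top b_v(S(t))|=|\ell^\top A_v(S(t))f_v(S(t))|\le C|t-t_*|\,\|f_v(S(t))\|.$$

So $\|f_v\|$ is not integrable along any of these translates, and Fubini's theorem gives $\int_O\|f_v\|=\infty$. We may take the closure of $O$ inside PD, where the Wishart density is continuous and positive. Lemma 2 completes the proof. ∎

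### Proposition 6 (Degree bound)

*Proof.* By induction, $\lambda_v$ is proportional to a vector of polynomials in $S$ of degree at most $d_v$. To see this, replace each internal instrument in (1) by its polynomial multiple and apply Cramer's rule. Hence $f_{qv}=Q_1/Q_2$ with $\deg Q_2\le d_v$.

For a log-concave probability measure $\mu$ and a nonzero polynomial $Q$ of degree at most $d$, there is a constant $C$ with $\mu(|Q|\le\epsilon)\le C\epsilon^{1/d}$, provided $\mu$ has a density (Carbery and Wright, 2001, Theorem 8). The Wishart law is log-concave for $n\ge p+1$. So $|Q_2|^{-1}$ has all moments of order below $1/d_v$. As $Q_1$ has all moments, Hölder's inequality gives the first claim.

The $i$th node in the order satisfies $d_v\le p+\sum_{y\prec v}d_y$, so $d_v\le p2^{i-1}$. If every node has at most one parent, then $d_v\le i$. ∎

### Lemma 8 (Saturation)

*Proof.* Unique solvability at one $S$ implies it outside a proper algebraic subset. For such an $S$, let $\beta$ solve (2) and put $\Omega=(I-\beta)^\top S(I-\beta)$. This matrix is positive definite, and (2) says that it vanishes on the pairs outside $B$. Thus $S=\Sigma(\beta,\Omega)$. Conversely, every parameter with covariance matrix $S$ solves (2). The Gaussian likelihood on PD has the unique maximiser $S_n$, which proves the likelihood claim.

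The invertible matrix of (2) at $v$ is $[\Omega(I-\beta)^{-1}]_{Y_v,\mathrm{pa}(v)}$. By the Cauchy–Binet formula, some set $W$ has

$$\det\Omega_{Y_v,W}\neq0,\qquad\det[(I-\beta)^{-1}]_{W,\mathrm{pa}(v)}\neq0.$$

The first determinant gives a bijection $y\mapsto w(y)$ from $Y_v$ to $W$ with $w(y)=y$ or $y\leftrightarrow w(y)$. By the Lindström–Gessel–Viennot lemma, the second gives vertex-disjoint directed paths from $W$ to $\mathrm{pa}(v)$. Together they form the required half-trek system. The other conditions in Definition 1 hold by construction.

Exactly $|D|$ pairs lie outside $B$, so the parameter space has the same dimension as PD. The smooth map $\Sigma$ therefore sends the null set on which $g$ fails to a null set. At almost every $S$, we thus have $g(S)=g(\Sigma(\beta,\Omega))=\beta$. ∎

### Lemma 11 (Realisation)

*Proof.* Work under $\mathrm P_I$. Let $\mathbf X$ be the $n\times m$ data matrix of the circuit nodes. Put $S^\circ=\mathbf X^\top\mathbf X/n$, and let $\kappa$ be the condition number of $S^\circ$. We proceed through the circuit in order. At a node $v$ with $k\ge1$ parents, condition on $\mathbf X$ and on the data of all earlier probes and their parents.

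**The probes.** The fitted residuals $\mathbf X\lambda_u$, $u\in U_v$, are linearly independent. Let the columns of $Q$ be an orthonormal basis of their span, and put $\Pi=I-QQ^\top$. A probe $w$ of $v$, with data vector $x$ and parent data $\mathbf W$, has estimate

$$\hat\beta_w=(Q^\top\mathbf W)^{-1}Q^\top x.$$

The kernel of the Gaussian matrix $[Q^\top\mathbf W,Q^\top x]$ is a uniformly random line, so $\hat\beta_w$ is a standard Cauchy vector. It is independent of $(\Pi x,\Pi\mathbf W)$. The residual of $w$ is $\Pi x-\Pi\mathbf W\hat\beta_w$. After division by $(1+\|\hat\beta_w\|^2)^{1/2}$, it has law $\mathcal N(0,\Pi)$. Different probes of $v$ are conditionally independent.

**The node $v$.** Let $\mathbf X_*$ consist of the columns indexed by $\mathrm{pa}(v)$ and $v$, and put $M=\mathbf X_*^\top\Pi\mathbf X_*/n$. After rescaling its rows, (2) says that $(-\hat\beta_v,1)$ lies in the kernel of a $k\times(k+1)$ matrix with independent $\mathcal N(0,M)$ rows.

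If $M$ is positive definite, this kernel is the image under $M^{-1/2}$ of a uniformly random line. The system then has a unique solution almost surely, with density

$$b\mapsto c_k(\det M)^{1/2}(a^\top Ma)^{-(k+1)/2},\qquad a=(-b,1).\tag{4}$$

Regard vectors $a$ as elements of $\mathbb R^m$ supported on $\mathrm{pa}(v)\cup\{v\}$. Then

$$a^\top Ma=\min\big\{(a-l)^\top S^\circ(a-l):l\in\operatorname{span}(\lambda_u:u\in U_v)\big\}.$$

If $S^\circ$ is replaced by $I$, the right side becomes $a^\top M_0a$ with $M_0=\operatorname{diag}(K_v,1)$, because $e_v\in\Gamma_v$. Hence

$$\lambda_{\min}(S^\circ)M_0\preceq M\preceq\lambda_{\max}(S^\circ)M_0.$$

With $M_0$ in place of $M$, formula (4) is the conditional density of $\theta_v$. The ratio of the two densities lies between $\kappa^{-(k+1)/2}$ and $\kappa^{(k+1)/2}$.

**The joint law.** By induction, the earlier estimates have a law equivalent to that of the earlier circuit coefficients. So $K_v$, and with it $M$, is positive definite almost surely. In particular, the realisation is a residual system. Let $L$ be the number of circuit edges. Multiplying the conditional densities shows that, given $\mathbf X$, the estimates $\hat\beta^\circ$ on these edges have a density between $\kappa^{-L}$ and $\kappa^L$ relative to the law of $\theta$. Therefore

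$$\mathrm E[\kappa^{-L}]\,\mathrm E\|\theta\|^s\le\mathrm E\|\hat\beta^\circ\|^s\le\mathrm E[\kappa^L]\,\mathrm E\|\theta\|^s.$$

We have $\kappa\le(\operatorname{tr}S^\circ)^m/\det S^\circ$. Moreover, $n^m\det S^\circ$ is distributed as a product of independent chi-squared variables with at least $n-m+1$ degrees of freedom. Hence $\mathrm E\kappa^L<\infty$ for large $n$.

The probe estimates have all moments of order below one, and $\mathrm E\|\theta\|=\infty$ by (3). This proves the formula for $\alpha(G)$. Convergence in total variation follows because $\kappa\to1$ in probability. ∎

### Lemma 12 (Multiplication)

*Proof.* At $c_1$ the only constraint is $\gamma_h=\theta_{rh}\gamma_r$, so $K_{c_1}^{-1}=\operatorname{diag}(\rho^2,1)$. Thus

$$x:=\theta_{rc_1}=\rho N_1/N_0,\qquad x':=\theta_{r'c_1}=N_2/N_0,$$

with new independent standard normal variables. Write $t_2=\theta_{c_1c_2}$, $t_3=\theta_{c_1c_3}$, $t_4=\theta_{rc_4}$ and $t_5=\theta_{rc_5}$. For each remaining edge, the constraints in (3) force the coordinates listed below, and all others can be zero.

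| Edge | Forced nonzero coordinates of $\gamma$ | Squared scale |
|---|---|---|
| $c_1\to c_2$ | $\gamma_{c_1}=1,\ \gamma_{r'}=1/x',\ \gamma_{h'}=\theta_{r'h'}/x'$ | $1+(\rho'/x')^2$ |
| $r\to c_2$ | $\gamma_r=1,\ \gamma_{r'}=-x/x',\ \gamma_{h'}=-\theta_{r'h'}x/x'$ | $1+(\rho'x/x')^2$ |
| $c_1\to c_3$ | $\gamma_{c_1}=1,\ \gamma_{c_2}=t_2$ | $1+t_2^2$ |
| $r\to c_4$ | $\gamma_r=1,\ \gamma_{c_1}=x,\ \gamma_{c_3}=xt_3$ | $1+x^2(1+t_3^2)$ |
| $r'\to c_4$ | $\gamma_{r'}=1,\ \gamma_{c_1}=x',\ \gamma_{c_3}=x't_3$ | $1+x'^2(1+t_3^2)$ |
| $r\to c_5$ | $\gamma_r=1,\ \gamma_{c_4}=t_4$ | $1+t_4^2$ |

All these problems are feasible almost surely, so the extension is a Cauchy circuit. Put $C_1=N_1/N_2$. For $i=2,\dots,5$, let $C_i$ be $t_i$ divided by its scale. These variables are standard Cauchy, and each is independent of the earlier nodes. The table gives

$$|t_5|\ge|C_5C_4\,x\,t_3|\ge|C_5C_4C_3C_2|\,\rho'|x/x'|=\rho\rho'|C_1\cdots C_5|.$$

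This proves part 1 and the lower bound in part 2.

For the upper bounds, write $\bar C=1+|C|$, and put

$$\Xi=2+|N_1/N_0|+|N_2/N_0|+|N_1/N_2|+|N_0/N_2|.$$

The numbers $|x|$ and $|x'|$ and both scales at $c_2$ are at most $\rho\rho'\Xi$. Since every scale is at least one,

$$1+|t_2|\le\bar C_2(1+\rho'/|x'|),\qquad1+|t_3|\le\bar C_2\bar C_3(1+\rho'/|x'|).$$

It follows that both scales at $c_4$ are at most $\bar C_2\bar C_3\,\rho\rho'\Xi$, and that $\rho(c_5)\le\bar C_2\bar C_3\bar C_4\bar C_5\,\rho\rho'\Xi$.

Thus $\rho(c_5)$ and every new coefficient are bounded by $\rho\rho'\Xi$ times at most four factors of the form $\bar C$, taken from distinct nodes after $c_1$. These factors and $\Xi$ are independent of each other and of $\mathcal F$. Each has all moments of order below one. ∎

### Theorem 13 (Exponentially small tail index)

*Proof.* The registers $h_j$ alternate between the two roots, so Lemma 12 applies at each step. The two roots, the first two registers and their probes make up six nodes. Each product adds five circuit nodes, eight probes and fourteen probe parents. All sets $\mathrm{pa}(v)$ and $U_v$ in the circuit have at most two elements, which bounds the in-degree of $G_k$.

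**Part 1.** Write $\rho_j=\rho(h_j)$ and fix $0<s\le1/F_{k+1}$. Since $k\ge2$, we have $F_js<1$ for $j\le k$. For $1\le j\le k+1$, define

$$I_j=\mathrm E\big[\rho_{k+3-j}^{F_js}\,\rho_{k+2-j}^{F_{j-1}s}\big].$$

For $j\le k$, condition on the circuit before the product that creates $h_{k+3-j}$. Lemma 12 gives

$$I_j\asymp\mathrm E\big[\rho_{k+2-j}^{(F_j+F_{j-1})s}\,\rho_{k+1-j}^{F_js}\big]=I_{j+1}.$$

Hence

$$\mathrm E\rho_{k+2}^s=I_1\asymp I_{k+1}=\mathrm E\rho_2^{F_{k+1}s}\;\mathrm E\rho_1^{F_ks}.$$

The first two registers have standard Cauchy coefficients. So this quantity is finite for $s<1/F_{k+1}$ and infinite for $s=1/F_{k+1}$.

By Lemma 12, each coefficient in the $j$th product has an $s$th moment bounded by a multiple of $\mathrm E\rho_{j+2}^s$. Because sizes are at least one, the same lemma bounds this by a multiple of $\mathrm E\rho_{k+2}^s$. Lemma 11 now gives $\alpha(G_k)=1/F_{k+1}$.

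**Part 2.** Continue the circuit indefinitely and put $L_j=\log\rho_j\ge0$. By Lemma 12,

$$L_{j+2}\ge L_{j+1}+L_j+\zeta_j,$$

where the $\zeta_j$ are independent copies of $\log|C_1\cdots C_5|$. This variable is symmetric, integrable and unbounded. Therefore the events

$$E_j=\Big\{\zeta_j\ge\tfrac32,\ \zeta_{j+1}\ge\tfrac32,\ \zeta_{j+2+i}\ge-\tfrac14\big(\tfrac32\big)^i\text{ for all }i\ge0\Big\}$$

all have the same positive probability. Their limit superior is a tail event, so it has probability one.

On $E_j$, induction gives $L_{j+2+i}\ge(3/2)^i$ for all $i\ge0$, since $\frac32+1-\frac14=(\frac32)^2$. Almost surely, then, the coefficient of $h_{k+2}$ exceeds $\exp(1.4^k)$ in absolute value for all large $k$. The total variation limit in Lemma 11 completes the proof. ∎

### Theorem 14 (Vertex covers)

*Proof.* **The circuit.** Take roots $r,r'$ and one root $a$ for each edge of $H$. Add the following nodes in order. All variables denoted $N$ or $M$ are standard normal, those denoted $C$ are standard Cauchy, and they are mutually independent.

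1. For each vertex $i$ of $H$, add a node $i$ whose parents are the edges at $i$, with $U=\emptyset$. Its coefficients are $N_{ia}/N_i$.
2. For each vertex $i$ and edge $a$ at $i$, add a register $(i,a)$ at $a$ with $U=\{i\}\cup(\mathrm{pa}(i)\setminus\{a\})$. By (3), its coefficient is $T_{ia}=(1+N_{ia}^2/N_i^2)^{1/2}C_{ia}$.
3. Add a node $g$ whose parents are $r'$ and all edges, with $U=\emptyset$. Its coefficients are $M_{r'}/M_0$ and $M_a/M_0$.
4. Add registers $h'_1,\dots,h'_k$ at $r'$. For each, let $U$ consist of $g$ and all the registers $(i,a)$.
5. Add a register $h_0$ at $r$ with $U=\emptyset$. For $j=1,\dots,k$, let $h_j$ be the product of $h_{j-1}$ and $h_j'$.

Let $G$ be the saturated graph of the realisation. It can be constructed in polynomial time.

For an edge $a=\{i,j\}$, put $\pi_a=1+T_{ia}^2+T_{ja}^2$. The registers in step 4 have a common scale $R$. By (3), $R^2$ is the minimum of $1+\gamma_g^2+\sum_a\pi_a\gamma_a^2$ subject to $M_0\gamma_g-\sum_aM_a\gamma_a=M_{r'}$. Thus

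$$R^2=1+\frac{M_{r'}^2}{M_0^2+\sum_aM_a^2/\pi_a}.\tag{5}$$

We claim that $\mathrm ER^s<\infty$ exactly when $s<\tau+1$.

**Divergence at $\tau+1$.** Fix a smallest vertex cover and $0<\epsilon<1$. Consider the event on which

- $|M_0|\le\epsilon$, and $|N_i|\le\epsilon$ for every $i$ in the cover;
- $|M_{r'}|$, all $|N_{ia}|$ and all $|C_{ia}|$ are at least one;
- all $|M_a|$ are at most one.

Its probability is at least a constant times $\epsilon^{\tau+1}$. On this event $\pi_a\ge\epsilon^{-2}$ for every edge, so (5) gives $R\ge c/\epsilon$ for a constant $c>0$. Hence $\mathrm ER^{\tau+1}=\infty$.

**Finiteness below $\tau+1$.** Assign each edge $a$ to an endpoint $i$ that maximises $|T_{ia}|$. Then $\pi_a\le2(1+|T_{ia}|)^2$. The assigned endpoints form a vertex cover. So there are distinct edges $a_1,\dots,a_\tau$ assigned to distinct vertices $i_1,\dots,i_\tau$. By (5),

$$R\le1+\sqrt2\,|M_{r'}|\min_{0\le l\le\tau}Z_l,\qquad Z_0=\frac1{|M_0|},\quad Z_l=\frac{1+|T_{i_la_l}|}{|M_{a_l}|}.$$

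Thus $R$ is at most the maximum of this bound over the finitely many choices of $\tau$ incident pairs with distinct vertices and distinct edges. For each fixed choice, $M_{r'},Z_0,\dots,Z_\tau$ are independent, and each $Z_l$ has all moments of order below one. Bounding the minimum by the geometric mean gives

$$\mathrm E\big(\min_lZ_l\big)^s\le\prod_{l=0}^\tau\mathrm EZ_l^{s/(\tau+1)}<\infty\qquad(s<\tau+1).$$

This proves the claim.

**The tail index.** Let $0<s<1$. The coefficients in steps 1–3, and that of $h_0$, have finite $s$th moments. Given steps 1–3, the coefficients in step 4 are $R$ times independent standard Cauchy variables. Since $R\ge1$, repeated use of Lemma 12 gives

$$\mathrm E\rho(h_j)^s\asymp\mathrm E\Big[\rho(h_0)^s\prod_{l=1}^j\rho(h_l')^s\Big]\asymp\mathrm ER^{js}.$$

The same upper bound holds for every coefficient in the $j$th product. Hence $\mathrm E\|\theta\|^s<\infty$ exactly when $ks<\tau+1$. Lemma 11 gives the stated value of $\alpha(G)$. ∎

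### Corollary 15 (Range and complexity)

*Proof.* By Proposition 4, Theorem 5 and Proposition 6, a finite tail index is a rational number in $(0,1]$. The graph $1\to2$ with $Y_2=\{1\}$ has $\alpha=\infty$. For integers $1\le j\le k$, Theorem 14 applied to a matching with $j-1$ edges gives $\alpha=j/k$.

Deciding whether a graph $H$ has a vertex cover of size at most $l$ is NP-complete (Karp, 1972). We may delete isolated vertices and assume that $l$ is at most the number of vertices. With $k=l+2$, the graph in Theorem 14 has $\alpha(G)<1$ exactly when $\tau\le l$. ∎
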